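\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}{Definition}
\newcommand{\Pb}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{A short proof of the spatial coupling bounds for the many-user MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the many-user MAC the number of users grows linearly with the blocklength, while the payload and energy of each user stay fixed. Kowshik (2022) bounded the achievable asymptotic per-user error in terms of the largest global minimizer of a scalar potential, both for the AWGN channel and for quasi-static Rayleigh fading with unknown gains. That proof rests on state evolution for approximate message passing and on a threshold saturation theorem. We prove both bounds without either result, for every user density, energy and payload of at least one bit. The codes use pulse-position modulation on a spatially coupled graph of large girth. The analysis consists of one central limit argument on a tree and one telescoping sum.
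\end{abstract}

\section{Introduction}
A base station in a machine-type network must collect a few bits from each of a very large number of devices. Polyanskiy \cite{Pol} proposed to measure the energy cost of this task on a multiple access channel (MAC) with a number of users proportional to the blocklength, a fixed payload, and the per-user probability of error (PUPE) as the criterion. Further bounds were obtained in \cite{ZPT} for the additive white Gaussian noise (AWGN) channel and in \cite{KP} for quasi-static Rayleigh fading (QSF).

Hsieh, Rush and Venkataramanan \cite{HRV} brought spatially coupled Gaussian codebooks with approximate message passing (AMP) to this problem. Kowshik \cite{Kow} combined those codebooks with a scalar denoiser, and obtained bounds for both channels that can be evaluated at a payload of 100 bits. The proof in \cite{Kow} imports two substantial results. One is state evolution for spatially coupled AMP \cite{JM,DJM}, which for fading must be carried over to complex matrices. The other is the threshold saturation theorem of \cite{YJNP}, used through \cite{HRV}. The later and stronger AWGN bound of \cite{LPV}, which we do not treat, is also derived from spatially coupled AMP.

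\paragraph*{Main contribution}
We give a self-contained proof of both bounds of \cite{Kow} (Theorems IV.2 and IV.3 there) over their whole range of parameters. Apart from textbook probability, the only outside result is the I-MMSE identity. There are three steps.
\begin{enumerate}
\item With pulse-position modulation, each slot is a linear model whose scalar inputs are exactly i.i.d.
\item We study the true conditional means on an infinite tree. Their errors on different branches are independent and centered, so the central limit theorem gives an inequality between the mean squared errors. There is no algorithm to track, and hence no Onsager term or induction over iterations. The real and complex cases are handled together.
\item A telescoping sum turns that inequality into a bound on the potential. It tolerates an $o(1)$ error, so one parameter governs the degrees, the coupling width and the chain length.
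\end{enumerate}
Like the theorems of \cite{Kow}, ours assert that codes exist. Our codes are different, and we claim nothing about Gaussian codebooks, AMP or practical blocklengths.

The ingredients have close precedents. Analyzing sparse spreading on a tree with large degrees goes back to Montanari and Tse \cite{MT} and Guo and Wang \cite{GW}. It was combined with spatial coupling, for iterative detection of binary inputs, by Takeuchi, Tanaka and Kawabata \cite{TTK}, and by Schlegel and Truhachev \cite{ST}, who use interference cancellation on lifted graphs. Our telescoping sum is a discrete form of the spatial integration of Kudekar, Richardson and Urbanke \cite{KRU}, and is related to the shift argument of \cite{YJNP}, where a monotone majorant of the profile is also used. The nearest statement we know is Kasai's continuum identity for monotone profiles \cite[Lemma 3.1]{Kas}. Our contribution is to apply these ideas to the Bayes errors themselves, in a form that gives the many-user bounds directly.

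Section~\ref{sec:model} gives the model and the reduction to scalar inputs. Section~\ref{sec:tree} sets up the graphs and the estimates. Section~\ref{sec:main} states and proves the bounds.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $u\sim i$ for adjacency in a graph. The girth of a graph is the length of its shortest cycle. A \emph{standard Gaussian} is $\mathcal{N}(0,1)$ for the AWGN MAC and circularly symmetric $\mathcal{CN}(0,1)$ for the QSF MAC. The tail function of $\mathcal{N}(0,1)$ is $\cQ$. Information is measured in nats.

\section{System model}
\label{sec:model}
There are $K$ users with independent uniform messages $W_u\in[M]$, where $M\ge2$. The payload is $k=\log_2M$ bits. User $u$ sends a codeword $f_u(W_u)$ of length $n$, and the receiver observes
\begin{equation}
Y^n=\sum_{u=1}^K H_uf_u(W_u)+Z^n ,
\end{equation}
where $Z^n$ has i.i.d.\ standard Gaussian entries. Messages, gains and noise are independent. The two channels are:
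\begin{enumerate}
\item \emph{AWGN MAC}: signals are real and $H_u=1$.
\item \emph{QSF MAC}: signals are complex, and the $H_u$ are i.i.d.\ $\mathcal{CN}(0,1)$, with values unknown to all parties.
\end{enumerate}
A decoder with outputs $\hat W_u$ has PUPE
\[
P_e=\frac1K\sum_{u=1}^K\Pb{\hat W_u\ne W_u}.
\]

\subsection{Reduction to a scalar sensing problem}
Fix an energy $E>0$. Let $G$ be a finite bipartite graph between $K_0$ \emph{users} and $n_0$ \emph{rows}, in which every user has degree $\omega^2$. Take $M$ slots, each with one channel use per row. User $u$ sends $\sqrt E/\omega$ on its rows in slot $W_u$, and zero everywhere else. Every codeword has energy exactly $E$.

In a fixed slot $\ell$, the output at row $i$ is
\begin{equation}
\label{eq:slot}
Y_i=\frac{\sqrt E}{\omega}\sum_{u\sim i}X_u+Z_i ,
\end{equation}
where $X_u=H_u1[W_u=\ell]$. The $X_u$ are i.i.d.\ copies of a variable $X$ that is zero with probability $1-1/M$, and otherwise is $1$ (AWGN) or $\mathcal{CN}(0,1)$ (QSF).

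Let $e_G(u)$ be the least probability of error in deciding $S_u=1[X_u\ne0]$ from the outputs \eqref{eq:slot}. The receiver makes this optimal decision in every slot. Almost surely $S_u=1[W_u=\ell]$, so $M$ correct decisions identify $W_u$. By the union bound,
\begin{equation}
\label{eq:union}
\Pb{\hat W_u\ne W_u}\le M e_G(u).
\end{equation}

\subsection{Many-user limit}
\begin{define}
An $(n,M,\epsilon,\cE,K)$ code consists of $K$ encoders and a decoder with $P_e<\epsilon$, such that every codeword has squared norm at most $2k\cE$ (AWGN) or $k\cE$ (QSF).
\end{define}
Here $\cE$ is the energy-per-bit. We fix a user density $\mu>0$ and let $n\to\infty$ with $K=\mu n$, rounded down. Put
\[
\beta=\mu M,\qquad \rho(G)=\frac{K_0}{\beta n_0}.
\]
Suppose $\rho(G)\le1$. Place $\lfloor n/(Mn_0)\rfloor$ copies of the above code on disjoint sets of channel uses. They hold at most $K$ users, and the fraction of users they hold tends to $\rho(G)$. The remaining users send zero and are counted as errors. By \eqref{eq:union},
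\begin{equation}
\label{eq:tile}
\limsup_{n\to\infty}P_e\le 1-\rho(G)+M\max_u e_G(u).
\end{equation}

\section{Estimation on a tree}
\label{sec:tree}

\subsection{Spatially coupled graphs}
For an integer $\omega\ge\max(2,1/\beta)$, let $p=\lfloor\beta\omega\rfloor$ and $\Lambda=\omega^2$. Call a bipartite graph \emph{coupled} if its users have positions in $[\Lambda]$, its rows have positions in $[\Lambda+\omega-1]$, and the neighborhoods are exactly as follows:
\begin{itemize}
\item a user at position $c$ has $\omega$ neighbors at each of the positions $c,\dots,c+\omega-1$;
\item a row at position $r$ has $p$ neighbors at each of the positions $r-\omega+1,\dots,r$ that lie in $[\Lambda]$.
\end{itemize}
One example is the band graph $G_0$, with $p$ users at each user position, $\omega$ rows at each row position, and all permitted edges. It satisfies
\begin{equation}
\label{eq:rho}
\rho(G_0)=\frac{p\Lambda}{\beta\omega(\Lambda+\omega-1)}\le1,
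\quad \lim_{\omega\to\infty}\rho(G_0)=1 .
\end{equation}
The same rules generate an infinite tree $T$, the universal cover of $G_0$. Seen from a vertex or an edge, $T$ is determined up to isomorphism by the positions of that vertex or of the ends of that edge. The following standard construction lets us return from $T$ to finite graphs.

\begin{lemma}
\label{lem:girth}
For each $\omega$ there are finite coupled graphs $G$ of arbitrarily large girth with $\rho(G)=\rho(G_0)$.
\end{lemma}
\begin{proof}
Let $G$ be a finite coupled graph of girth $g$. The vertices of a new graph $G'$ are the pairs $(x,z)$, where $x$ is a vertex of $G$ and $z$ assigns a bit to each edge of $G$. Join $(x,z)$ to $(y,z')$ when $xy$ is an edge of $G$ and $z'$ is $z$ with the bit of $xy$ flipped. With positions inherited from $G$, the graph $G'$ is coupled and $\rho(G')=\rho(G)$.

A cycle of $G'$ projects to a closed non-backtracking walk in $G$. This walk contains a cycle, so it uses at least $g$ distinct edges. It uses each an even number of times, since every bit returns to its initial value. Hence $G'$ has girth at least $2g$. Iterate, starting from $G_0$.
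\end{proof}

\subsection{Scalar channel}
For $\tau>0$ let $V_\tau=X+\sqrt\tau Z$, with $Z$ a standard Gaussian independent of $X$. Define
\begin{align*}
\mmse(\tau)&=\EE\big|X-\EE[X\mid V_\tau]\big|^2,\\
\psi(\tau,\theta)&=\Pb{\hat S_\theta(V_\tau)\ne1[X\ne0]},
\end{align*}
where $\hat S_\theta(v)$ is $1[v>\theta]$ (AWGN) or $1[|v|^2>\theta]$ (QSF).

Put $\kappa=1/2$ (AWGN) or $\kappa=1$ (QSF). The I-MMSE identity \cite[Theorems 1 and 2]{GSV}, valid whenever $\EE|X|^2<\infty$, states that
\begin{equation}
\label{eq:immse}
\frac{d}{ds}I(X;V_{1/s})=\kappa\mmse(1/s),\qquad s>0.
\end{equation}
The function $\mmse$ is non-decreasing, because independent extra noise cannot help an estimator. It is also continuous, because a monotone derivative has no jumps.

\subsection{Cavity estimates}
Consider the model \eqref{eq:slot} on $T$, and define $e_T(u)$ as for a finite graph. For an edge $ui$, let $\cY_{u\to i}$ be the family of all outputs in the component of $u$ after that edge is deleted. Set
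\[
\hat X_{u\to i}=\EE[X_u\mid\cY_{u\to i}],\qquad
D_{u\to i}=X_u-\hat X_{u\to i}.
\]
The error $D=D_{u\to i}$ is a function of the inputs and noises in that component alone. By the basic properties of conditional expectation,
\begin{equation}
\label{eq:moments}
\EE D=0,\quad \EE|D|^2\le1,\quad \EE|D|^4\le16\,\EE|X|^4 .
\end{equation}
In the QSF case we also have $\EE D^2=0$. Indeed, multiplying all inputs and noises by $\sqrt{-1}$ preserves their joint law and the $\sigma$-field generated by $\cY_{u\to i}$, so $D$ and $\sqrt{-1}\,D$ have the same law.

For $c\in[\Lambda]$, let $m_c$ be the largest of the finitely many values of $\EE|D_{u\to i}|^2$ with $u$ at position $c$.

\section{Main results}
\label{sec:main}
The bounds are expressed through the potential
\begin{equation}
\label{eq:potential}
\cF(\tau)=\mu M\,I(X;V_\tau)+\kappa\Big(\ln\tau+\frac1{\tau E}-1\Big).
\end{equation}
Let $\tau_*$ be its largest global minimizer on $\tau>1/E$, denoted $\tau^{(\infty)}(\mu)$ in \cite{Kow}, and let $s_*=1/\tau_*$. Put
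\[
h(s)=\frac1E+\beta\mmse(1/s),\qquad B=\frac1E+\beta .
\]
Then $h$ is continuous and non-increasing, with $1/E<h\le B$. By \eqref{eq:immse}, the derivative of $\cF(1/s)$ is $\kappa(h(s)-1/s)$. This is negative for $s<1/B$ and positive for $s\ge E$, so $\tau_*$ exists and lies in $(1/E,B]$. We need only two facts about it. Since it is a stationary point,
\begin{equation}
\label{eq:stationary}
h(s_*)=\tau_* .
\end{equation}
Since $\cF(1/s)>\cF(\tau_*)$ for $0<s<s_*$, for these $s$ we have
\begin{equation}
\label{eq:gap}
\Delta(s):=\ln\frac{s_*}{s}-\int_s^{s_*}h(x)\,dx>0 .
\end{equation}

We replace the errors $m_c$ by a monotone majorant and average it twice. For $c,r\in\mathbb{Z}$ define
\begin{gather*}
a_c=\max\Big(\{\tau_*\}\cup
\big\{\tfrac1E+\beta m_{b}:b\in[\Lambda],\ b\le c\big\}\Big),\\
\phi_r=\frac1\omega\sum_{l=0}^{\omega-1}a_{r-l},\qquad
s_c=\frac1\omega\sum_{l=0}^{\omega-1}\frac1{\phi_{c+l}} .
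\end{gather*}
The sequences $a$ and $\phi$ are non-decreasing from $\tau_*$ to $a_\Lambda\le B$. The sequence $s$ is non-increasing from $s_*$ to $\bar s:=1/a_\Lambda$. All three are constant sufficiently far to the left and to the right. They depend on $\omega$, whereas $B$, $\tau_*$ and the constants in $O(\cdot)$ below do not.

The first lemma says that a user at position $c$ does asymptotically at least as well as on the scalar channel with noise variance $1/s_c$.

\begin{lemma}
\label{lem:clt}
Fix $\tau>0$ and $\theta\in\mathbb{R}$. Let $\omega\to\infty$ along any sequence. For each $\omega$ choose an edge $ui$ of $T$, let $c$ be the position of $u$, and suppose that $\limsup 1/s_c\le\tau$. Then
\begin{align}
\limsup\EE|D_{u\to i}|^2&\le\mmse(\tau),\label{eq:mse}\\
\limsup e_T(u)&\le\psi(\tau,\theta).\label{eq:err}
\end{align}
\end{lemma}
\begin{proof}
Let $j$ range over the neighbors of $u$ other than $i$, and let $r(j)$ be the position of $j$. Subtract the estimates of the other users from row $j$:
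\begin{gather*}
R_j=\frac{\omega}{\sqrt E}Y_j-\sum_{v\sim j,\,v\ne u}\hat X_{v\to j}=X_u+N_j,\\
N_j=\frac{\omega}{\sqrt E}Z_j+\sum_{v\sim j,\,v\ne u}D_{v\to j}.
\end{gather*}
Each $R_j$ is a function of $\cY_{u\to i}$. The errors $D_{v\to j}$ come from disjoint subtrees, which contain neither $u$ nor its rows. Hence $X_u$, all the $Z_j$ and all the $D_{v\to j}$ are mutually independent. Put $m_b=0$ for $b\notin[\Lambda]$, so that $1/E+\beta m_b\le a_b$ for every $b$. Since $p\le\beta\omega$,
\[
\EE|N_j|^2\le\frac{\omega^2}{E}+p\sum_{l=0}^{\omega-1}m_{r(j)-l}
\le\omega^2\phi_{r(j)} .
\]
Combine the rows with weights $\lambda_j=1/(\Sigma\phi_{r(j)})$, where
\[
\Sigma=\sum_j\frac1{\phi_{r(j)}}\ge\omega^2s_c-s_* .
\]
The weights sum to one and are $O(\omega^{-2})$. The variance $\sigma^2$ of $\sum_j\lambda_jN_j$ is at most $\omega^2/\Sigma$, so $\limsup\sigma^2\le\tau$.

Let $Z'$ be a standard Gaussian, independent of everything else, scaled to have variance $(\tau-\sigma^2)^+$. Then
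\[
V:=\sum_j\lambda_jR_j+Z'=X_u+N,
\]
where $N$ is independent of $X_u$ and $\EE|N|^2\to\tau$. Write $Z'$ as a sum of $\omega^2$ i.i.d.\ Gaussians. Now $N$ is a sum of independent centered terms of two kinds. There are $O(\omega^2)$ Gaussian terms, with fourth moments $O(\omega^{-4})$. There are $O(\omega^4)$ terms $\lambda_jD_{v\to j}$, with fourth moments $O(\omega^{-8})$ by \eqref{eq:moments}. The sum of the fourth moments tends to zero, so Lyapunov's central limit theorem gives $N\to\sqrt\tau Z$ in law. In the QSF case we apply it in $\mathbb{R}^2$, and the limit is circularly symmetric because $\EE N^2=0$.

The variable $V$ is computed from $\cY_{u\to i}$ and independent noise, so no estimate based on $V$ beats the optimal ones. For every bounded continuous $g$ this gives
\[
\EE|D_{u\to i}|^2\le\EE|X_u-g(V)|^2\to\EE|X-g(V_\tau)|^2 ,
\]
where the limit holds because $z\mapsto\EE|X-g(X+z)|^2$ is bounded and continuous. Such $g$ are dense in $L^2$ of the law of $V_\tau$, which proves \eqref{eq:mse}. Likewise
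\[
e_T(u)\le\Pb{\hat S_\theta(V)\ne S_u}\to\psi(\tau,\theta),
\]
since $(S_u,V)\to(1[X\ne0],V_\tau)$ in law and $V_\tau$ has a density. This proves \eqref{eq:err}.
\end{proof}

The second lemma identifies that noise variance.

\begin{lemma}
\label{lem:sum}
As $\omega\to\infty$, we have $\bar s=\min_c s_c\to s_*$.
\end{lemma}
\begin{proof}
Let
\[
\delta=\beta\max_{c\in[\Lambda]}\big(m_c-\mmse(1/s_c)\big)^+ .
\]
Then $\delta\to0$. Otherwise, choose edges attaining the maximum along a subsequence on which $\delta$ stays away from zero and $1/s_c$ converges to some $\tau\in[\tau_*,B]$. As $\mmse$ is continuous, these edges violate \eqref{eq:mse}.

For $b\in[\Lambda]$ with $b\le c$ we have
\[
1/E+\beta m_b\le h(s_b)+\delta\le h(s_c)+\delta .
\]
Also $\tau_*=h(s_*)\le h(s_c)$ by \eqref{eq:stationary}. Therefore
\begin{equation}
\label{eq:sub}
a_c\le h(s_c)+\delta\qquad\text{for all }c\in\mathbb{Z}.
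\end{equation}

The definitions of the two averages give
\begin{align*}
\omega(\phi_c-\phi_{c-1})&=a_c-a_{c-\omega},\\
\omega(s_c-s_{c+1})&=1/\phi_c-1/\phi_{c+\omega}.
\end{align*}
With $q_c=a_c/\phi_{c+\omega}$, it follows that
\[
\frac{\phi_c-\phi_{c-1}}{\phi_c}-a_c(s_c-s_{c+1})
=\frac{q_c-q_{c-\omega}}{\omega}.
\]
Since $q_c=1$ for all but finitely many $c$, summing over $c\in\mathbb{Z}$ yields
\begin{equation}
\label{eq:identity}
\sum_c\frac{\phi_c-\phi_{c-1}}{\phi_c}=\sum_c a_c(s_c-s_{c+1}).
\end{equation}

The left side is a Riemann sum for $\int_{\tau_*}^{1/\bar s}dx/x$. Its steps are at most $B/\omega$, and the integrand is monotone with values in $(0,s_*]$. So the left side is at least $\ln(s_*/\bar s)-Bs_*/\omega$. By \eqref{eq:sub}, and because $h(s_c)\le h$ on $[s_{c+1},s_c]$, the right side is at most $\int_{\bar s}^{s_*}h(x)\,dx+\delta s_*$. Thus
\[
\Delta(\bar s)\le(\delta+B/\omega)s_*\to0 .
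\]
We have $\bar s\in[1/B,s_*]$, and $\Delta$ is continuous and positive on $[1/B,s_*)$ by \eqref{eq:gap}. Hence $\bar s\to s_*$.
\end{proof}

\subsection{QSF MAC}
The following is \cite[Theorem IV.2]{Kow}, with equality also allowed in the condition on $\cE$.

\begin{theorem}
\label{thm:qsf}
Let $\mu>0$, $E>0$, $k=\log_2M\ge1$ and $\cE\ge E/k$. Let $\tau_*$ be the largest global minimizer of \eqref{eq:potential} on $\tau>1/E$ for the QSF MAC. This channel admits $(n,M,\epsilon_n,\cE,K=\mu n)$ codes with
\[
\limsup_{n\to\infty}\epsilon_n\le\pi^*(\tau_*,M),
\]
where
\[
\pi^*(\tau,M)=1-\frac1{1+\tau}\Big((M-1)\Big(\frac1\tau+1\Big)\Big)^{-\tau}.
\]
\end{theorem}
\begin{proof}
Fix $\theta$. The error $e_T(u)$ depends only on the position of $u$. For each $\omega$, choose a user with the largest error and any edge at that user. By Lemma~\ref{lem:sum}, we may apply Lemma~\ref{lem:clt} with $\tau=\tau_*$, which gives
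\begin{equation}
\label{eq:tree}
\limsup_{\omega\to\infty}\max_ue_T(u)\le\psi(\tau_*,\theta).
\end{equation}

We next pass to a finite graph, with $\omega$ fixed. Let $P_t$ be the conditional probability that $S_u=1$, given the outputs within distance $t$ of $u$ in $T$. The best decision from these outputs has error $\EE\min(P_t,1-P_t)$. By martingale convergence this tends to $e_T(u)$. There are finitely many positions, so a single $t$ brings it within $1/\omega$ of $e_T(u)$ for every $u$.

Take $G$ from Lemma~\ref{lem:girth} with girth greater than $2t+3$. The ball of radius $t+1$ about any user of $G$ is a copy of the corresponding ball in $T$. So $S_u$ and the outputs within distance $t$ have the same joint law in both graphs, and
\[
\max_ue_G(u)\le\max_ue_T(u)+1/\omega .
\]

Insert this in \eqref{eq:tile}. By \eqref{eq:rho} and \eqref{eq:tree}, the right side of \eqref{eq:tile} is at most $M\psi(\tau_*,\theta)+o(1)$ as $\omega\to\infty$. For each large $n$, use the best of these codes with $\omega\le n$, and set $\epsilon_n=P_e+1/n$. All codewords have energy at most $E$, and
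\begin{equation}
\label{eq:general}
\limsup_{n\to\infty}\epsilon_n\le M\psi(\tau_*,\theta).
\end{equation}
Up to this point the argument holds for both channels.

It remains to choose $\theta$. For the QSF MAC, $|V_\tau|^2$ is exponential with mean $\tau$ given $X=0$, and with mean $1+\tau$ given $X\ne0$. Hence, for $\theta>0$,
\[
M\psi(\tau,\theta)=1-e^{-\theta/(1+\tau)}+(M-1)e^{-\theta/\tau}.
\]
Let $A=(M-1)(1+1/\tau)>1$ and $\theta=\tau(1+\tau)\ln A$. Then
\[
M\psi(\tau,\theta)=1-A^{-\tau}+\frac{\tau}{1+\tau}A^{-\tau}=\pi^*(\tau,M).
\]
Taking $\tau=\tau_*$ completes the proof.
\end{proof}

\subsection{AWGN MAC}
The same construction gives \cite[Theorem IV.3]{Kow}, again with equality allowed.

\begin{theorem}
\label{thm:awgn}
Let $\mu>0$, $E>0$, $k=\log_2M\ge1$ and $\cE\ge E/(2k)$. Let $\tau_*$ be the largest global minimizer of \eqref{eq:potential} on $\tau>1/E$ for the AWGN MAC. This channel admits $(n,M,\epsilon_n,\cE,K=\mu n)$ codes with
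\[
\limsup_{n\to\infty}\epsilon_n\le2\epsilon^*,
\]
where $\epsilon^*\in(0,1)$ solves
\begin{equation}
\label{eq:epsstar}
\frac1{\sqrt{\tau_*}}=\cQ^{-1}(\epsilon^*)+\cQ^{-1}\Big(\frac{\epsilon^*}{M-1}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The right side of \eqref{eq:epsstar} decreases strictly and continuously from $+\infty$ to $-\infty$ on $(0,1)$, so $\epsilon^*$ exists and is unique. Take $\theta=\sqrt{\tau_*}\,\cQ^{-1}(\epsilon^*/(M-1))$. Then $(1-\theta)/\sqrt{\tau_*}=\cQ^{-1}(\epsilon^*)$, so
\[
M\psi(\tau_*,\theta)=\cQ\Big(\frac{1-\theta}{\sqrt{\tau_*}}\Big)
+(M-1)\cQ\Big(\frac{\theta}{\sqrt{\tau_*}}\Big)=2\epsilon^* .
\]
The claim follows from \eqref{eq:general}.
\end{proof}

\end{document}
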